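\documentclass{svjour3}
\smartqed
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cO}{{\cal O}}
\newcommand{\sg}{\varsigma}

\begin{document}

\title{\bf Exact sampling from generalized nearly isotonic posteriors in linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact sampling for GNIO}
\institute{}
\maketitle

\begin{abstract}
The generalized nearly isotonic optimization (GNIO) model of Yu, Chen and Li covers isotonic, nearly isotonic and unimodal regression and the fused lasso. Its minimizer, which dynamic programming finds quickly, is the mode of a posterior distribution. We show that this distribution can be sampled exactly in linear time. For arbitrary convex losses, given by function values, and arbitrary finite or infinite weights, a nearly linear preprocessing step is followed by $\cO(n)$ expected operations per independent sample. The implied constant is absolute. No smoothness, curvature or mixing condition is imposed, and correlations may extend across the whole sequence. For least squares we prove the same bound for differences of any fixed order, which covers Bayesian convex regression and Bayesian trend filtering. In contrast, approximating the normalizing constant requires $\Omega(n^{6/5})$ function values.
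\end{abstract}

\section{Introduction}

This paper concerns exact simulation from the density $\pi(x)=Z^{-1}e^{-F(x)}$ on $\R^n$, where
\begin{equation}\label{eq:F}
F(x)=\sum_{i=1}^n f_i(x_i)+\sum_{i=1}^{n-k}\lambda_i\big(-(\Delta^kx)_i\big)_+ +\sum_{i=1}^{n-k}\mu_i\big((\Delta^kx)_i\big)_+ .
\end{equation}
Here $f_i:\R\to\R$ are convex, $(\Delta x)_i=x_{i+1}-x_i$, $n>k\ge1$, and $\lambda_i,\mu_i\in[0,\infty]$. An infinite weight stands for a hard constraint. The size of the data is measured as follows.

\begin{assumption}\label{ass}
A number $\kappa\ge2$ is given such that $f_i(\pm1/\kappa)\le f_i(0)+1\le f_i(\pm\kappa)$ for all $i$, and every positive finite weight lies in $[1/\kappa,\kappa]$. No pair $(\lambda_i,\mu_i)$ equals $(0,0)$ or $(\infty,\infty)$.
\end{assumption}

\noindent Such a $\kappa$ exists whenever the losses have bounded level sets. For $k=1$, the excluded pairs only split the chain or identify two variables.

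For $k=1$, minimizing $F$ is the GNIO problem of Yu, Chen and Li \cite{YCL}. The weights $(\infty,0)$, $(\lambda,0)$ and $(\lambda,\lambda)$ give isotonic regression, nearly isotonic regression and the fused lasso, and a switch from $(\infty,0)$ to $(0,\infty)$ gives unimodal regression with a given peak. For $k=2$, the weights $(\infty,0)$ give convex regression and $(\lambda,\lambda)$ give trend filtering. In each case $\pi$ is the posterior under the corresponding flat, exponential or Laplace prior. The minimizer is only its mode. Credible bands and posterior means require samples.

We briefly recall what is known. For $k=1$ and quadratic losses, dynamic programming finds the mode in $\cO(n)$ time \cite{Johnson,KPR,YCL}. The posterior is usually explored by Gibbs samplers \cite{GSL,Kyung,Roualdes}, which are approximate, or is replaced by a different distribution obtained by projection or randomized optimization \cite{Bouafia,DN,RX}. Botev's tilted rejection sampler \cite{Botev} is exact for truncated Gaussians, but its acceptance rate is not bounded below independently of $n$.

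The density $\pi$ is also the law of a Markov chain, and there are general methods for such laws. Lee, Doucet and {\L}atuszy\'nski \cite{LDL} obtain exact samples in $\cO(n^2)$ expected time under regularity conditions. Karjalainen et al.\ \cite{KLSV} obtain approximate samples in $\cO(n\log n)$ time under strong mixing. Chan \cite{Chan} gives an exact sampler for scalar states with Gaussian dynamics and differentiable log-concave likelihoods. Linear-time exact samplers are known for spin systems and hard spheres with strong spatial mixing \cite{AGPP,FGY}.

Shape restricted posteriors are outside the scope of these results. Their dynamics are not Gaussian, and they do not forget at any fixed rate. For example, with $k=1$, $f_i(x)=x^2/2$ and weights $(\infty,0)$, $\pi$ is the law of a sorted Gaussian sample, whose two quartiles remain correlated as $n\to\infty$. With general data the correlation length can vary between $1$ and order $n$ along one sequence. This leads to the following question:

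{\it Can one draw from a shape restricted posterior as fast as one can find its mode, whatever the data and the weights?}

We answer it in the real number model. Arithmetic, comparisons, rounding, $\exp$, $\log$, roots of polynomials of bounded degree, a uniform random number and a value of some $f_i$ have unit cost.

\begin{theorem}\label{thm:first}
Let $k=1$ and let Assumption \ref{ass} hold. After a deterministic preprocessing step of $\cO(n\log^3(n\kappa))$ operations, independent samples with law exactly $\pi$ can be drawn in $\cO(n)$ expected operations each. The implied constants are absolute.
\end{theorem}

\begin{theorem}\label{thm:higher}
Let $k\ge1$, let $f_i(x)=(x-y_i)^2/2$, and let Assumption \ref{ass} hold. After a preprocessing step of $n\log^{\cO(1)}(n\kappa)$ expected operations, independent samples with law exactly $\pi$ can be drawn in $\cO(n)$ expected operations each. The implied constants depend only on $k$.
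\end{theorem}

By rescaling, Theorem \ref{thm:higher} covers every noise variance. To our knowledge no nearly linear bound was known, even for approximate sampling in least squares isotonic regression. The obvious approach is to replace minima by integrals in the recursion of \cite{YCL}. That recursion computes $Z$, and so it cannot reach the bound of Theorem \ref{thm:first}.

\begin{proposition}\label{prop:lower}
For $k=1$ and $\kappa=n^3$, every algorithm that approximates $Z$ within a factor $2$ with probability $2/3$ uses $\Omega(n^{6/5})$ function values in the worst case.
\end{proposition}

Our sampler has three steps. First, one convex problem, the dual of \eqref{eq:F} with a logarithmic barrier of weight one, turns $\pi$ into the law of an almost centered walk that is penalized for leaving zero. Tilting to a saddle point is classical, and it is also the basis of \cite{Botev}. Second, we compute the local correlation scale and keep one state per correlation length. The resulting chain satisfies bounds that do not depend on the data. This is the step that removes mixing assumptions. Third, we sample that chain by divide and conquer with Bernoulli factories. For earlier uses of these two devices see \cite{AD,CCS} and \cite{AGPP,LDL}.

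Section \ref{sec:prelim} collects the tools and states the first step. Section \ref{sec:dc} contains the third step. Sections \ref{sec:first} and \ref{sec:higher} carry out the second step and prove Theorems \ref{thm:first} and \ref{thm:higher}. Section \ref{sec:concl} concludes. The first step and Proposition \ref{prop:lower} are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $k$, or on the parameters named in the statement being proved. For a matrix $B$ of full row rank, $\delta(B\xi-t)\,d\xi$ is Lebesgue measure on $\{B\xi=t\}$ divided by $\det(BB^T)^{1/2}$. We often use Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Prekopa}.

\begin{lemma}\label{lem:lc}
For each $r\ge0$ there is $\alpha_r\in(0,1/2]$ with the following property. Let $\xi$ have a log-concave density, and let $Y=B\xi\in\R^r$ have identity covariance. Then the density of $Y$ is at most $1/\alpha_r$. If ${\cal C}$ is convex and $\Pr(\xi\in{\cal C})\ge1-\alpha_r$, then the density of $Y$ on the event $\{\xi\in{\cal C}\}$ is at least $\alpha_r$ within distance $\alpha_r$ of $\E Y$.
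\end{lemma}

\begin{proof}
By \cite[Theorem 5.14]{LV}, the density of $Y$ is at most $C$, and at least $c$ on the ball of radius $1/9$ about $\E Y$. The restricted density is log-concave and differs from it by at most $\alpha_r$ in $L^1$. Hence the convex set where it is at least $c/2$ misses volume at most $2\alpha_r/c$ of that ball. For small $\alpha_r$ this set contains the ball of radius $1/18$, since otherwise it would miss a cap of fixed volume. \qed
\end{proof}

A {\it trial} for a measure $M$ of mass $|M|\le1$ is a procedure that returns an output distributed according to $M$, and fails with probability $1-|M|$. A $p$-coin shows heads with probability $p$. All calls use fresh randomness, so expected costs multiply by Wald's identity.

\begin{lemma}\label{lem:coin}
{\rm(i)} If $K\ge1$ and $K|M|\le1/2$, a trial for $KM$ takes $\cO(K)$ expected trials for $M$.
{\rm(ii)} If $p\le q-\epsilon$ for a known $\epsilon>0$, a $(p/q)$-coin takes $\cO(\epsilon^{-4})$ expected flips of $p$- and $q$-coins.
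\end{lemma}

\begin{proof}
Huber \cite[Theorem 1]{Huber} simulates a $Kp$-coin with at most $9.5K/\epsilon$ expected flips of a $p$-coin whenever $Kp\le1-\epsilon$. For (i), flip a $K|M|$-coin, and on heads repeat the trial until it succeeds. For (ii) we use, as in \cite{LDL}, the identity
\[
\frac{\epsilon}{2q}=\sum_{j\ge0}\frac\epsilon2\Big(1-\frac\epsilon2\Big)^j\Big(\frac{1-q}{1-\epsilon/2}\Big)^j .
\]
With Huber's theorem it gives an $\epsilon p/(2q)$-coin in $\cO(\epsilon^{-2})$ flips. Apply that theorem again with $K=2/\epsilon$. \qed
\end{proof}

Call a nonconstant random variable {\it elementary} if it is Gaussian or equals a constant plus $aE-bE'$, where $a,b\ge0$ and $E,E'$ are independent standard exponentials. Let $\xi$ be elementary with standard deviation $\sigma$. Its density is log-concave and at most $1/\sigma$. If $|\beta|\sigma\le1/2$, its law tilted by $e^{\beta\xi}$ is elementary with standard deviation in $[2\sigma/3,2\sigma]$, and
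\begin{equation}\label{eq:mgf}
0\le\log\E e^{\beta(\xi-\E\xi)}\le\beta^2\sigma^2 .
\end{equation}
The next lemma conditions such variables on a bounded number of linear equations.

\begin{lemma}\label{lem:bridge}
For each $r\ge0$ there is $c_r>0$ with the following property. Let $\xi\in\R^\ell$ have independent elementary coordinates, density $q$ and covariance $\Sigma$. Let an $r\times\ell$ matrix $B$ of rank $r$, a vector $t$, and a vector $\beta$ with $\beta^T\Sigma\beta\le1/4$ be given. Let $\Phi$ be computable in $\cO(\ell)$ time, with $\Phi(\xi)\le\beta^T(\xi-\E\xi)$ on $\{B\xi=t\}$. Then there is a trial of expected cost $\cO(\ell)$ for
\[
c_r\det(B\Sigma B^T)^{1/2}\,e^{\Phi(\xi)}q(\xi)\,\delta(B\xi-t)\,d\xi .
\]
\end{lemma}

\begin{proof}
We use induction on $r$ and then on $\ell$. It suffices to treat $\Phi=0$, $\beta=0$ with the constant $\alpha_r/2$. The general case follows, with $c_r=\alpha_r(2/3)^r/4$, by tilting $q$ by $\beta$ and rejecting with an explicit probability. The case $r=0$ is then trivial. Normalize so that $\E\xi=0$, $\Sigma=I$ and $BB^T=I$. The required measure has mass at most $1/2$ by Lemma \ref{lem:lc}. So, by Lemma \ref{lem:coin}(i), a trial for $\vartheta q(\xi)\delta(B\xi-t)d\xi$ with a known $\vartheta\le1$ is enough, at the price of a factor $\cO(1/\vartheta)$.

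Suppose first that $\ell$ is bounded. By the Cauchy--Binet formula some $r$ columns of $B$ have determinant of absolute value $\vartheta\ge\ell^{-r/2}$. Draw the other coordinates, solve for these $r$, and accept with probability the product of their densities.

Now let $M$ be a large constant and let $\ell\ge M(r^2+1)$. Give each column $B_i$ the weight $y_i=1/M$, and round as in \cite{BF}. While at least $r^2+2$ weights lie in $(0,1)$, move $r^2+2$ of them, preserving $\sum y_i$ and $\sum y_iB_iB_i^T$, until one reaches $0$ or $1$. The final support $S$ satisfies $|S|\le2\ell/M$ and $B_SB_S^T\succeq I/M$. Rotate the rows so that $B_SB_S^T={\rm diag}(a_1,\dots,a_r)$. Put $J=\{j\ge2:a_j<1/2\}$ and $\theta=1/(2r)$, and proceed as follows.
\begin{enumerate}
\item For $j\in J$, draw $\tau_j$ with density $\frac{\theta}{2\sqrt{a_j}}\exp(-\theta|\tau_j|/\sqrt{a_j})$.
\item Apply the lemma to $\xi_{S^c}$, with $\Phi=0$ and the $|J|<r$ equations $(B_{S^c}\xi_{S^c})_J=t_J-\tau$.
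\item Apply the lemma to $\xi_S$, with the equations $B_S\xi_S=t-B_{S^c}\xi_{S^c}$ and the linear function $\Phi=\theta\sum_{j\in J}{\rm sign}(\tau_j)(B_S\xi_S)_j/\sqrt{a_j}$.
\end{enumerate}
The gradient of this $\Phi$ has norm at most $1/2$, and $e^\Phi$ cancels the exponentials of step 1. Integrating out $\tau$, we obtain a trial with
\[
\vartheta=c_{|J|}c_r\prod_{j\in J}\frac{\theta\sqrt{1-a_j}}2\prod_{j\notin J}\sqrt{a_j}\ \ge\ \frac{c}{\sqrt M},
\]
where $c$ does not depend on $M$. The expected cost therefore satisfies $T(\ell)\le C\sqrt M\,(T(2\ell/M)+\cO(\ell))$. It is $\cO(\ell)$ once $2C/\sqrt M\le1/2$. \qed
\end{proof}

We finally describe the centering. For $p\in(-\lambda_i,\mu_i)$ let
\[
\psi_i(p)=-\log(\mu_i-p)-\log(\lambda_i+p),
\]
where a term with an infinite weight is omitted. The density proportional to $\exp(pd-\lambda_i(-d)_+-\mu_id_+)$ is elementary, with $a=1/(\mu_i-p)$ and $b=1/(\lambda_i+p)$. Its log-normalizer is $\psi_i(p)$ up to a constant, its mean is $\psi_i'(p)=a-b$, and its variance is $\sigma_i^2=a^2+b^2$. Since $\min(a,b)\le2\kappa$,
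\begin{equation}\label{eq:sigma}
1/(\kappa+|p|)\le\sigma_i\le|\psi_i'(p)|+4\kappa .
\end{equation}
Choose such a $p_i$ for each $i$, put $s=-(\Delta^k)^Tp$, and let $\bar x\in\R^n$. Since $s^Tx+p^T\Delta^kx=0$, the vector $z=x-\bar x$ has density proportional to
\begin{equation}\label{eq:walk}
\prod_{i=1}^n e^{-[f_i(\bar x_i+z_i)-f_i(\bar x_i)-s_iz_i]}\ \prod_{i=1}^{n-k}q_i(\xi_i),\qquad\xi=\Delta^kz .
\end{equation}
Here $q_i$ is elementary, with variance $\sigma_i^2$ and mean $m_i=\psi_i'(p_i)-(\Delta^k\bar x)_i$.

\begin{proposition}\label{prop:center}
Fix $\gamma\in(0,1/2]$. Within the preprocessing times of Theorems \ref{thm:first} and \ref{thm:higher} one can find $\bar x$ and $p$ with
\begin{equation}\label{eq:center}
\sum_i\Big(f_i(\bar x_i)-s_i\bar x_i-\inf_x\,[f_i(x)-s_ix]\Big)\le1,\qquad\sum_i\frac{m_i^2}{\sigma_i^2}\le\gamma^2 .
\end{equation}
In the setting of Theorem \ref{thm:first}, all of $|\bar x_i|,|s_i|,\sigma_i,1/\sigma_i$ are at most $(n\kappa)^{\cO(1)}$. In the setting of Theorem \ref{thm:higher}, $\bar x=y+s$.
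\end{proposition}

\section{A divide-and-conquer algorithm for regular chains}\label{sec:dc}

Consider states $u_1,\dots,u_m\in\R^d$ with probability densities $\nu_j$. Link $j$ joins sites $j$ and $j+1$. It carries further variables, with a measure $G_j(u_j,u_{j+1};\cdot)$ of mass $g_j(u_j,u_{j+1})\le1$. For an interval $I$ of sites, let $\pi_I$ be the probability measure proportional to the product of the $\nu_j$ and $G_j$ within $I$. Let $Z_I\le1$ be its normalizer, and let $\Ball$ be the unit ball.

We call the chain {\it $A$-regular}, where $A\ge1$, if there are log-concave functions $K_j:\R^{2d}\to[0,1]$ such that
\begin{itemize}
\item[(R1)] $A^{-1}e^{-A|u|}\le\nu_j(u)\le Ae^{-|u|/A}$;
\item[(R2)] $K_j\ge1/A$ on $\Ball\times\Ball$;
\item[(R3)] $e^{-A(1+|u|+|v|)}K_j(u,v)\le g_j(u,v)\le e^{A(1+|u|+|v|)}K_j(u,v)$.
\end{itemize}
The functions $g_j$ may vanish on large sets. In this section constants depend only on $A$ and $d$.

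\subsection{A mixing estimate}

\begin{lemma}\label{lem:mix}
In an $A$-regular chain the following hold.
\begin{itemize}
\item[{\rm(a)}] $Z_{I\cup I'}\ge cZ_IZ_{I'}$ for adjacent disjoint intervals $I,I'$.
\item[{\rm(b)}] Under $\pi_I$, the joint law of the first and last states is within total variation distance $Ce^{-c|I|}$ of the product of its marginals.
\end{itemize}
\end{lemma}

\begin{proof}
We have $g_j\ge\alpha:=e^{-3A}/A$ on $\Ball\times\Ball$. As in Nummelin's splitting \cite{Nummelin}, write $g_j$ as $\alpha{\bf1}_{\Ball\times\Ball}$ plus a remainder and expand the product. Call link $j$ a {\it renewal} if the first term is chosen. We claim that
\begin{equation}\label{eq:renew}
\pi_I(\mbox{no renewal among $N$ given consecutive links})\le Ce^{-cN}.
\end{equation}
The maximal run of non-renewals containing these links has some length $N'\ge N$ and one of at most $N'+1$ positions. Fix its set of sites $J$, and condition on the links of $I$ that bound $J$ being renewals. The states in $J$ then have law $\pi'$, which is $\pi_J$ with at most two end states restricted to $\Ball$. Paths that stay in $\Ball$ show that its normalizer is at least $c^{N'}$. It is enough to show that $\pi'(\mbox{no renewal})\le Ce^{-cN'}$, and we write $N$ for $N'$.

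{\it Step 1: most paths are tame.} Define the energy
\[
e_j(u,v)=1+|u|+|v|-\log K_j(u,v).
\]
It is convex, and at most $C$ on $\Ball\times\Ball$. Each of $\nu_j(u)$, $\nu_{j+1}(v)$ and $g_j(u,v)$ is at least $e^{-Ce_j}$. Using $g_j\le g_j^\theta$ with $\theta=1/(4A^2)$, we also get
\[
\varphi_j(u,v):=\nu_j(u)^{1/2}g_j(u,v)\nu_{j+1}(v)^{1/2}\le Ce^{-ce_j(u,v)}.
\]
For large $H$ the convex set $R_j=\{e_j\le H\}$ contains $0$ and has radius at most $H$. Call link $j$ {\it good} if $(u_j,u_{j+1})\in(1-\epsilon)R_j$, and {\it bad} otherwise. In $L^2(\R^{2d})$ we have
\[
\|\varphi_j\|\le1,\qquad\|\varphi_je^{ce_j/2}\|\le C,\qquad\|\varphi_j{\bf1}_{\rm bad}\|^2\le Ce^{-cH}+C\epsilon H^{2d}=:\eta^2 .
\]
The $L^2$ norm of a kernel bounds its operator norm. Hence the paths with more than $N/10$ bad links have total weight at most $2^N\eta^{N/10}$. Those with $\sum e_j>HN$ have weight at most $C^Ne^{-cHN/2}$. Fix $H$ large and then $\epsilon$ small, so that each family has $\pi'$-probability at most $e^{-N}$. Call the other paths {\it tame}.

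{\it Step 2: a chance to renew.} A stretch of $S$ consecutive links is {\it nice} for a path if its first and last links are good and its total energy is at most $10HS$. We show that, for a large constant $S$, conditioning on the end states of a nice stretch leaves probability at least some $p_0>0$ of a renewal inside it.

Number the states of the nice path $u_0,\dots,u_S$, and let $h_i$ be its energy on link $i$. For $0<i<S$ put
\[
t_i=\min\Big\{1,\ \frac\epsilon H\prod_{l=1}^{i-1}\Big(1+\frac1{2h_l}\Big),\ \frac\epsilon H\prod_{l=i}^{S-2}\Big(1+\frac1{2h_l}\Big)\Big\}.
\]
By the Cauchy--Schwarz inequality, the sum of $1/h_l$ over any $S/3$ links is at least $S/(90H)$. So two consecutive $t_i$ equal $1$ when $S$ is large. For arbitrary $y_i\in\Ball/2$ let $u_i'=(1-t_i)u_i+t_iy_i$, and keep the end states. If $t_i\le t_{i+1}$, then
\[
(u_i',u_{i+1}')=(1-t_i)(u_i,u_{i+1})+t_i(y_i,y'),
\]
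where $y'=y_{i+1}+(t_{i+1}/t_i-1)(y_{i+1}-u_{i+1})$. We have $y'\in\Ball$, because $t_{i+1}/t_i-1\le1/(2h_i)$ and $|y_{i+1}-u_{i+1}|\le h_i$. The new energy of this link is thus at most $h_i+C$. The case $t_i>t_{i+1}$ is symmetric. On the first link,
\[
(u_0,u_1')=(u_0,u_1)+\epsilon\,(0,(y_1-u_1)/H)\in(1-\epsilon)R_0+\epsilon(\Ball\times\Ball).
\]
Its energy is at most $H+C$, and the same holds on the last link.

The new paths have volume at least $(c(\epsilon/H)^d)^S$, weight at least $e^{-CHS}$, and two consecutive states in $\Ball$. The total weight of all paths with the given end states is at most $1$. This gives $p_0$.

{\it Step 3: counting.} If $N\ge5S$, a tame path has at least $N-S-3N/10\ge N/2$ nice stretches. At least $N/(2S)$ of them start in one residue class modulo $S$. Given the states in that class, the stretches are independent. So the probability of a tame path without renewal is at most $S(1-p_0)^{N/(2S)}$. This proves \eqref{eq:renew}.

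For (a), we find a site $a\in I$ at bounded distance from $I'$ such that the part of $I$ up to $a$, with $u_a\in\Ball$, has weight at least $cZ_I$. If $I$ is long, this follows from \eqref{eq:renew} and $g_j\le1$. If $I$ is short, take its first site. Choose $b\in I'$ symmetrically, and join $a$ to $b$ by states in $\Ball$.

For (b), two independent copies of the chain form a regular chain in $\R^{2d}$. Exchanging the two copies to the right of its first renewal preserves its law. The distance in (b) is therefore at most the probability that the doubled chain has no renewal. \qed
\end{proof}

\subsection{The algorithm and its running time}

The routine ${\bf sample}(I,\phi^-,\phi^+)$ draws from $\pi_I$ reweighted by $\phi^-$ at the first state and by $\phi^+$ at the last state. These weights are available only as coins.

Let $N=|I|$ exceed a constant $m_0$, and put $\epsilon=N^{-1/10}$. Split $I$ into consecutive intervals $L,W,R$, where the window $W$ has $\lceil N^{1/10}\rceil$ sites and lies in the middle third. Let $g^-,g^+$ be the masses of the two links adjacent to $W$, and let $Y^-,Y^+$ be the first and last states under $\pi_W$. Define
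\begin{gather*}
h^-(u)=\E\,g^-(u,Y^-),\qquad h^+(v)=\E\,g^+(Y^+,v),\qquad\chi^\pm=(h^\pm+\epsilon)/2,\\
H(u,v)=\E\,[g^-(u,Y^-)g^+(Y^+,v)].
\end{gather*}
A coin for any of these functions costs at most one sample from $\pi_W$ and two link trials.

\begin{algorithm}[H]
\caption{${\bf sample}(I,\phi^-,\phi^+)$}\label{alg}
\begin{algorithmic}[1]
\If{$|I|\le m_0$}
\State Draw all $u_j\sim\nu_j$, run all link trials, and flip the coins $\phi^\pm$ at the end states.
\State Repeat until all of these succeed, and {\bf return} the result.
\EndIf
\Repeat
\State $X_L={\bf sample}(L,\phi^-,\chi^-)$, with last state $u$
\State $X_R={\bf sample}(R,\chi^+,\phi^+)$, with first state $v$
\Until{a coin of probability $H(u,v)/(4\chi^-(u)\chi^+(v))$ shows heads}
\Repeat
\State $Y={\bf sample}(W,1,1)$; run the link trials at $(u,Y^-)$ and $(Y^+,v)$
\Until{both trials succeed}
\State {\bf Return} $X_L$, $Y$, $X_R$ and the outputs of the two trials
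\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dc}
In an $A$-regular chain, suppose that each $\nu_j$ can be sampled in $\cO(1)$ expected time. Suppose that $G_j(u,v;\cdot)$ has a trial of expected cost at most a known $n_j$ for all $u,v$. Then Algorithm \ref{alg} samples $\pi_{[1,m]}$ exactly in $\cO(m+\sum_jn_j)$ expected time.
\end{theorem}

\begin{proof}
For large $m_0$, Lemma \ref{lem:mix}(b) gives $|H-h^-h^+|\le\epsilon^2/2$ for all $u,v$. Hence $H/4\le\chi^-\chi^+-\epsilon^2/8$. By Lemma \ref{lem:coin}(ii), the coin that ends the first loop takes $\cO(N^{4/5})$ expected samples from $\pi_W$. This coin replaces the weight $\chi^-\chi^+$ by $H$, so the accepted pair $(X_L,X_R)$ has the correct marginal law. The second loop draws the remaining variables from their conditional law. The output is therefore exact.

Every weight passed to a call is either $1$ or at least half the function $h^\pm$ of an adjacent window. By Lemma \ref{lem:mix}(a), the product of the two weights has mean at least $c$ under $\pi_I$. In particular, the base case takes $\cO(1)$ expected rounds.

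Let $u$ and $v$ be independent, with their laws under $\pi_L$ reweighted by $\phi^-$ and under $\pi_R$ reweighted by $\phi^+$. By the same lemma, $a=\E h^-(u)$ and $b=\E h^+(v)$ are at least $c$. A round of the first loop succeeds with probability
\[
\frac{\E H(u,v)}{(a+\epsilon)(b+\epsilon)}\ge\frac{ab-\epsilon^2/2}{(a+\epsilon)(b+\epsilon)}\ge1-C\epsilon .
\]
We take $m_0$ so large that this is at least $1/2$. The accepted pair is biased by $H$, so the second loop takes at most $1/\E H\le C$ expected rounds.

Each of $\phi^\pm$ is passed to just one subinterval, of size at most $2N/3$. The product of the factors $1+CN^{-1/10}$ along a branch of the recursion is bounded. So a call flips each of its two given coins $\cO(1)$ times in expectation. We charge these flips to the call that created the window.

Let $n(I)$ be $|I|$ plus the sum of $n_j$ over the links in $I$. The middle third contains $cN^{9/10}$ disjoint candidates for $W$. Using prefix sums, choose in $\cO(N^{9/10})$ time one for which $n(W)$ and the two adjacent $n_j$ total at most $CN^{-9/10}n(I)$. Let $T(N)\ge1$ be the least bound on the expected cost divided by $n(I)$, over all calls with $|I|\le N$. In one round, the $\cO(N^{4/5})$ uses of the window cost at most $CN^{-1/10}T(2N/3)n(I)$. Hence
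\[
T(N)\le(1+CN^{-1/10})\,T(2N/3),
\]
and $T$ is bounded. \qed
\end{proof}

\section{Implementation of Algorithm \ref{alg} for general convex losses}\label{sec:first}

Let $k=1$, and apply Proposition \ref{prop:center} with $\gamma=\alpha_1/4$. Put
\[
D_i(z)=\big(f_i(\bar x_i+z)-f_i(\bar x_i)-s_iz\big)_+ .
\]
This function is convex, nonnegative and zero at $0$. By \eqref{eq:center}, taking positive parts changes the exponent in \eqref{eq:walk} by at most $1$ in total. A final rejection step, with acceptance probability at least $1/e$, undoes the change. It therefore suffices to sample the density proportional to
\begin{equation}\label{eq:killed}
\prod_ie^{-D_i(z_i)}\prod_iq_i(z_{i+1}-z_i).
\end{equation}

We first compute the local scale, in the manner of a Whitney decomposition. Let $\tau_i=\sum_{l<i}\sigma_l^2$ and $r_0=(n\kappa)^{-C}$. For a sign $\sg$, let $\rho_i^\sg$ be the least $r\in\{r_0,2r_0,4r_0,\dots\}$ such that
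\[
\sum_{l:\,|\tau_l-\tau_i|\le r^2}D_l(\sg r)\ge1 .
\]
Since $\sum s_l=0$, Assumption \ref{ass} and Proposition \ref{prop:center} give $\rho_i^\sg\le(n\kappa)^{\cO(1)}$. All these numbers are thus found in $\cO(\log(n\kappa))$ linear scans. For $r=r_0$ the sum has one term. That term is at most $(4\kappa+|s_i|)r_0<1$ when $\sg\bar x_i\le0$. So $\rho_i^\sg>r_0$ for at least one sign.

Two more scans per sign compute
\[
w_i^2=\max_\sg\ \min_l\big((\rho_l^\sg)^2+|\tau_i-\tau_l|\big).
\]
Let $\sg_i$ attain the maximum. Then $r_0<w_i\le\rho_i^{\sg_i}$. As $D_l(\sg r)$ is nondecreasing in $r\ge0$, we obtain
\begin{itemize}
\item[(W1)] $|w_i^2-w_l^2|\le|\tau_i-\tau_l|$;
\item[(W2)] $\sum_{l:\,|\tau_l-\tau_i|\le w_i^2}D_l(\sg w_i)\ge1$ for both signs $\sg$;
\item[(W3)] $\sum_{l:\,|\tau_l-\tau_i|\le w_i^2/4}D_l(\sg_iw_i/2)<1$.
\end{itemize}
Append a site $n+1$ with $D_{n+1}=0$, $q_n={\cal N}(0,w_n^2)$, $w_{n+1}^2=2w_n^2$ and $\sg_{n+1}=+1$. This preserves (W1)--(W3) and the law of $z_1,\dots,z_n$.

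Let $i_1=1$, and let $i_{j+1}$ be the first $i$ with $\tau_i\ge\tau_{i_j}+w_{i_j}^2/16$. By (W1) this sequence ends at some $i_m=n+1$. Write
\[
u_j=z_{i_j},\qquad T_j=\tau_{i_j},\qquad\omega_j=w_{i_j},\qquad V_j=T_{j+1}-T_j .
\]
Then $17V_j\ge\max(\omega_j^2,\omega_{j+1}^2)$. Link $j$ consists of the indices $i_j\le i<i_{j+1}$. Its increments other than the last have total variance below $\omega_j^2/16$. For end values $u,v$, define
\[
{\cal K}_j(u,v;d\xi)=\sqrt{V_j}\ e^{-\sum D_i(z_i)}\prod q_i(\xi_i)\ \delta\Big(\sum\xi_i-v+u\Big)d\xi,
\]
where $i$ runs over the link. The mass $K_j(u,v)$ is log-concave, and it is at most $1/\alpha_1$.

\begin{lemma}\label{lem:core}
There is an absolute $\epsilon>0$ such that $K_j(u,v)\ge c$ whenever $\sg_{i_j}u/\omega_j$ and $\sg_{i_{j+1}}v/\omega_{j+1}$ lie in $[\epsilon,3\epsilon]$.
\end{lemma}

\begin{proof}
We choose a guide path $y$ from $u$ to $v$. If $V_j\le\omega_j^2/8$, let $y_i$ be affine in $\tau_i$. Otherwise the last increment has variance at least $V_j/2$, and we let $y$ stay at $u$ until the last step. In both cases $\sum(y_{i+1}-y_i)^2/\sigma_i^2\le C\epsilon^2$.

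If $|z_i-y_i|\le\epsilon\omega_j/2$ throughout the link, then $\sum D_i(z_i)\le2$. In the second case this follows from (W3) at $i_j$. In the first case $\omega_{j+1}^2/\omega_j^2\in[7/8,9/8]$, so the sums in (W3) at $i_j$ and at $i_{j+1}$ both cover the link. Moreover, each $z_i$ lies in the convex hull of $0$, $\sg_{i_j}\omega_j/2$ and $\sg_{i_{j+1}}\omega_{j+1}/2$.

It remains to bound the weight of this tube. Let $\zeta_i=\xi_i-(y_{i+1}-y_i)$ with independent $\xi_i\sim q_i$. For small $\epsilon$, \eqref{eq:center} and the Cauchy--Schwarz inequality show that every sum of distinct $\zeta_i$ has mean at most $\alpha_1/2$ times its standard deviation in absolute value.

Put $\eta=\epsilon'\omega_j$ for a small constant $\epsilon'$. Cut the link into consecutive pieces, closing a piece as soon as its variance reaches $\eta^2$, and attach any remainder to the last piece. There are $\cO(1)$ pieces. Each consists of a head, one increment and a tail, where the head and the tail have variance below $\eta^2$. By Kolmogorov's inequality, all partial sums within the head and within the tail are at most $C\eta$ in absolute value with probability at least $1-\alpha_1$. This event is convex. By Lemma \ref{lem:lc}, on this event the sum of a piece of standard deviation $\sigma$ has density at least $\alpha_1/\sigma$ on $[-\alpha_1\eta/2,\alpha_1\eta/2]$.

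Impose these events, and require $|z-y|\le\alpha_1\eta/4$ where two pieces meet. Then $|z_i-y_i|\le C\eta\le\epsilon\omega_j/2$ everywhere. Integrate over the values at the meeting points. Each piece but the last contributes at least $c\eta/\omega_j$, and the last contributes at least $\alpha_1/\sqrt{V_j}$. \qed
\end{proof}

A link need not confine its own end values, since its $D_i$ may vanish. The next lemma moves confinement from links that have it to all the states.

\begin{lemma}\label{lem:gauge}
For small $\theta>0$, one can find in $\cO(n)$ time functions
\[
\Gamma_j(u,v)=\sum_{\sg=\pm1}\Big(a_j^\sg(\sg u)_++b_j^\sg\big[(\sg v)_+-(\sg u)_+\big]\Big)
\]
such that $\sum_{j<m}\Gamma_j(u_j,u_{j+1})=\theta\sum_{j\le m}|u_j|/\omega_j$ and
\[
|b_j^\sg|\le C\theta/\sqrt{V_j},\qquad0\le2\omega_ja_j^\sg\le\min\Big\{C\theta,\sum_{i_j\le i<i_{j+1}}D_i(2\sg\omega_j)\Big\}.
\]
\end{lemma}

\begin{proof}
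Fix $\sg$. Call link $l$ a {\it source} if the sum of $D_i(2\sg\omega_l)$ over it is at least $1/257$. We claim that every $j$ has a source $l$ with $|T_l-T_j|\le3\omega_j^2$.

By (W1), each link $l$ that meets the sum in (W2) at $i_j$ has $|T_l-T_j|\le2\omega_j^2$. If all these links have $\omega_l\ge\omega_j/2$, their $T_l$ are at least $\omega_j^2/64$ apart. There are then at most $257$ of them, and one is a source. Otherwise we repeat the argument from some $l$ with $\omega_l<\omega_j/2$. The total distance travelled is at most $2\omega_j^2(1+1/4+\cdots)$, which proves the claim.

For each $j$ take the nearest source $l$. Write $\theta(\sg u_j)_+/\omega_j$ as $\theta(\sg u_l)_+/\omega_j$ plus a telescoping sum over the links in between. Collecting terms by prefix sums defines $a^\sg$ and $b^\sg$. For every $T$ and $R>0$,
\begin{equation}\label{eq:pack}
\sum\big\{1/\omega_j:\ |T_j-T|\le3\omega_j^2,\ \omega_j\ge R\big\}\le C/R .
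\end{equation}
Indeed, the $T_j$ in this sum with $\omega_j\in[r,2r)$ lie within $12r^2$ of $T$ and are at least $r^2/16$ apart. If $j$ uses the source $l$, then $\omega_j\ge\omega_l/2$ by (W1). If its telescoping sum crosses link $l$, then $3\omega_j^2\ge V_l$. So \eqref{eq:pack} with $T=T_l$ gives $2\omega_la_l^\sg\le C\theta$ and $|b_l^\sg|\le C\theta/\sqrt{V_l}$. Finally take $C\theta\le1/257$. \qed
\end{proof}

\noindent{\it Proof of Theorem \ref{thm:first}.}
Let $\nu_j(u)\propto e^{-\theta|u|/\omega_j}$ and $G_j=c_1e^{\Gamma_j-2}{\cal K}_j$. By Lemma \ref{lem:gauge}, their product is proportional to \eqref{eq:killed}.

To construct a trial for $G_j(u,v;\cdot)$, let $\sg$ be the sign of $u$. Choose $\delta_i\in[0,D_i(2\sg\omega_j)]$ with sum $2\omega_ja_j^\sg\le1$. Convexity gives $D_i(z)\ge\delta_i(\sg z/(2\omega_j)-1)$. Hence
\[
\Gamma_j(u,v)-\sum D_i(z_i)\le1-\frac{\sg}{2\omega_j}\sum\delta_i(z_i-u)+(|b_j^+|+|b_j^-|)\,{\rm sign}(v-u)\sum\xi_i .
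\]
The right side has the form $1+\beta^T\xi$. Its first sum does not involve the last increment, so $\sum\beta_i^2\sigma_i^2\le C\theta^2\le1/4$ for small $\theta$. Also $|\beta^T\E\xi|\le1$ by \eqref{eq:center}. Lemma \ref{lem:bridge} with $r=1$ and $\Phi=\Gamma_j-\sum D_i-2$ now gives the trial, at expected cost $\cO(i_{j+1}-i_j)$.

Use $(u_j-2\epsilon\sg_{i_j}\omega_j)/(\epsilon\omega_j)$ as the $j$-th state, and $\alpha_1K_j$ as the log-concave function. Then (R1) is clear and (R2) is Lemma \ref{lem:core}. Condition (R3) holds because $|\Gamma_j(u,v)|\le C(|u|/\omega_j+|v|/\omega_{j+1})$. The chain is thus $A$-regular for an absolute $A$, and Theorem \ref{thm:dc} applies. \qed

\section{Implementation of Algorithm \ref{alg} for higher order $\ell_2$ models}\label{sec:higher}

Now let $f_i(x)=(x-y_i)^2/2$. Apply Proposition \ref{prop:center} with $\gamma$ small in terms of $k$. The density \eqref{eq:walk} becomes $e^{-|z|^2/2}\prod q_i(\xi_i)$. All polynomials in this section have degree less than $k$.

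The state at $i$ is the polynomial $P_i$ that interpolates $z$ at $i,\dots,i+k-1$. With $b_i(t)=\binom{t-i-1}{k-1}$ we have $P_{i+1}=P_i+\xi_ib_i$. An interval $I=\{a,\dots,a+h-1\}$ of increments involves the sites $\bar I=\{a,\dots,a+h+k-1\}$. On these sites
\[
z_t=P_a(t)+\sum_{i\in I}\xi_ib_i^+(t),\qquad b_i^+(t)=b_i(t){\bf1}_{\{t>i\}} .
\]
We call ${\cal E}(z)=\sum_{\bar I}z_t^2+\sum_I\xi_i^2/\sigma_i^2$ the energy of $z$ on $I$. We need one fact about the functions $b_i^+$.
\begin{itemize}
\item[(D)] For $t\in\bar I$ and $l<k$, every divided difference of order $l$ of $i\mapsto b_i^+(t)$ at distinct points of $I$ is at most $Ch^{k-1-l}$ in absolute value.
\end{itemize}
For consecutive points this is Pascal's rule. Every other divided difference at integer points is a convex combination of those at consecutive points.

Let $|L|_I$ be the Euclidean norm of the coefficients of a polynomial $L(i)$ in the variable $(i-a)/h$. Call a nonempty interval $I$ {\it flexible} if
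\[
h^{2k-1}\sum_{i\in I}\sigma_i^2L(i)^2\ge|L|_I^2\quad\mbox{for all }L .
\]
This forces $h\ge k$, and it can be tested in $\cO(1)$ time from running moments. Starting with all the increments, repeatedly remove the shortest flexible initial interval and make it a link. The remainder, which may be empty, is the last link.

\begin{lemma}\label{lem:flex}
Let $I$ be a link.
\begin{itemize}
\item[{\rm(a)}] One can find in linear time a subspace ${\cal S}\subseteq\R^{\bar I}$ of dimension at most $C$ with $\sum_{i\in I}\sigma_i^2\,{\rm dist}(b_i^+,{\cal S})^2\le C$.
\item[{\rm(b)}] If $I$ is not the last link, every $z\in\R^{\bar I}$ is a sum $z'+z''$, where $z'$ has final state $0$, $z''$ has initial state $0$, and both have energy at most $C{\cal E}(z)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $h_0$ be a large constant, and let $I'$ be $I$ without its last index. Since $I'$ is not flexible, for $h>h_0$ there is $L$ with
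\begin{equation}\label{eq:L}
|L|_I=1,\qquad h^{2k-1}\sum_{i\in I'}\sigma_i^2L(i)^2\le C .
\end{equation}

(a) If $h\le h_0$, take the span of all $b_i^+$. Otherwise, factoring $L$ gives $|L(i)|\ge c\prod_\rho\min(1,|i-\rho|/h)$ on $I$, where $\rho$ runs over the complex roots. Replace each root by a nearest point of $I$. This at most doubles its distance to any $i\in I$. Add arbitrary points of $I$ to reach $k-1$ points. Separate repeated points by moving all but one copy by at most $k$. We obtain distinct $j_1,\dots,j_{k-1}\in I$ with
\[
\prod_l|i-j_l|\le Ch^{k-1}|L(i)|\quad\mbox{for all }i\in I .
\]
Let ${\cal S}$ be spanned by the $b_{j_l}^+$ and by $b_{a+h-1}^+$. Interpolate $i\mapsto b_i^+$ at the points $j_l$. By Newton's remainder formula and (D), each coordinate of the error at $i$ is at most $C\prod_l|i-j_l|$. Thus ${\rm dist}(b_i^+,{\cal S})^2\le Ch^{2k-1}L(i)^2$, and \eqref{eq:L} gives (a).

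(b) We first show that any state $P$ can be reached from the state $0$ with energy at most $ChM^2$, where $M=\max_{\bar I}|P|$. Put $\theta_l=a+lh/k$ for $0\le l<k$. As polynomials in $(t-a)/h$, the functions $h^{1-k}b_{\theta_l}$ are $k$ distinct translates of one polynomial of degree $k-1$. They form a basis that depends continuously on $1/h\in[0,1]$. So $P=\sum\eta_lb_{\theta_l}$ with $|\eta_l|\le CMh^{1-k}$. Since $b_i(t)$ is a polynomial in $i$, we reach $P$ whenever
\[
\sum_{i\in I}\xi_iQ(i)=\sum_l\eta_lQ(\theta_l)\quad\mbox{for all polynomials }Q .
\]
The right side is at most $CMh^{1-k}|Q|_I$ in absolute value. By flexibility, the solution that minimizes $\sum\xi_i^2/\sigma_i^2$ has value at most $ChM^2$.

By the Cauchy--Binet formula, this solution is a convex combination of solutions supported on sets $J$ of $k$ indices; see \cite{BT}. For such a solution, $\sum\xi_ib_i^+(t)=\sum_l\eta_lQ_t(\theta_l)$, where $Q_t$ interpolates $i\mapsto b_i^+(t)$ on $J$. By (D) and Newton's formula, $|Q_t|_I\le Ch^{k-1}$. The path is therefore bounded by $CM$, and its energy is at most $ChM^2$.

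Next we find $t_0\in I$ such that the state of $z$ at $t_0$ satisfies $h\max_{\bar I}P_{t_0}^2\le C{\cal E}(z)$. If $h\le h_0$, take $t_0=a$. Otherwise $|L|\ge c$ on an interval $J\subseteq I'$ of at least $ch\ge k$ points, and we let $t_0$ be its first point. For $t\in J$, \eqref{eq:L} and the Cauchy--Schwarz inequality give
\[
|z_t-P_{t_0}(t)|\le Ch^{k-1}\sum_{i\in J}|\xi_i|\le C\sqrt{{\cal E}(z)/h}.
\]
Hence $\sum_JP_{t_0}(t)^2\le C{\cal E}(z)$. The required bound follows from the equivalence of norms on polynomials of bounded degree.

To obtain $z'$, set the increments of $z$ from $t_0$ onward to zero, and subtract the path from $0$ to $P_{t_0}$ constructed above. Put $z''=z-z'$. \qed
\end{proof}

\noindent{\it Proof of Theorem \ref{thm:higher}.}
Let $u_1,\dots,u_{m-1}\in\R^k$ be the initial states of the links. Let $u_m$ be an independent auxiliary state with density proportional to $e^{-|u|}$. Each site lies in $\bar I$ for at most two links, which share its Gaussian factor equally.

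Fix link $j$, with end states $u,v$, and put $\zeta_i=\xi_i/\sigma_i$. Its Gaussian factor is $\exp(-|\Omega z|^2/2)$, where $\Omega$ is diagonal with entries $1$ or $2^{-1/2}$. Write $\Omega z=w+R\zeta$, with $w$ linear in $u$. Let $\Pi$ be the orthogonal projection onto $\Omega{\cal S}$, and put $w'=(I-\Pi)w$ and $R'=(I-\Pi)R$. By Lemma \ref{lem:flex}(a), $R'$ has Frobenius norm at most $C$.

Introduce a standard Gaussian vector $g$ in $\Omega{\cal S}$ together with the equation $g=\Pi(w+R\zeta)$. This reproduces the factor $\exp(-|\Pi\Omega z|^2/2)$. Unless the link is the last one, add the $k$ equations $\sum\xi_ib_i=v-u$. These $r\le C$ equations in $\Xi=(\zeta,g)$ are linearly independent. After orthonormalization they read $U\Xi=t$, with $UU^T=I$ and $t$ linear in $(u,v)$. Up to a factor independent of $u$ and $v$, the weight of the link is
\[
{\cal K}_j(u,v;d\Xi)=e^{-|w'+R'\zeta|^2/2}\,q(\Xi)\,\delta(U\Xi-t)\,d\Xi .
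\]
Under $q$ the coordinates of $\Xi$ are independent and elementary with unit variance, and $|\E\Xi|\le\gamma$.

The mass $K_j$ of ${\cal K}_j$ is log-concave and at most $1/\alpha_r$. Define the quadratic form $E_j(u,v)=|t|^2+|w'|^2$. By Chebyshev's inequality, the convex event $|R'\zeta|\le C$ has probability at least $1-\alpha_r$. For $\gamma\le\alpha_r/2$, Lemma \ref{lem:lc} therefore gives
\begin{equation}\label{eq:core2}
K_j(u,v)\ge c\quad\mbox{whenever}\quad E_j(u,v)\le\alpha_r^2/4 .
\end{equation}
Since $\|R'\|\le C$, the form $E_j$ is within constant factors of
\[
\min\{|\Xi|^2+|w'+R'\zeta|^2:\ U\Xi=t\}.
\]
This minimum is within a factor $2$ of the least energy with the given end states. Lemma \ref{lem:flex}(b) now yields
\begin{equation}\label{eq:split}
E_j(u,0)+E_j(0,v)\le CE_j(u,v).
\end{equation}
For the last link this is trivial, as $E_j$ does not depend on $v$.

With $E_0=0$ and a small constant $\theta$, put for $j<m$
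\begin{gather*}
\nu_j(u)\propto\exp\big(-\theta E_{j-1}(0,u)^{1/2}-\theta E_j(u,0)^{1/2}\big),\\
\Gamma_j(u,v)=\theta E_j(u,0)^{1/2}+\theta E_j(0,v)^{1/2},\qquad G_j=c_re^{\Gamma_j-2}{\cal K}_j .
\end{gather*}
The product of the $\nu_j$ and $G_j$ is proportional to the target. By \eqref{eq:split}, $\Gamma_j\le C\theta(|t|+|w'|)$. Let $e,e'$ be unit vectors in the directions of $t,w'$. On $\{U\Xi=t\}$ we have $|t|=e^TU\Xi$ and $|w'|\le|w'+R'\zeta|-e'^TR'\zeta$. Hence, for small $\theta$,
\[
\Gamma_j-|w'+R'\zeta|^2/2\le1+\beta^T\Xi\quad\mbox{with}\quad|\beta|\le C\theta\le1/2 .
\]
Products with $R$ and $R^T$ reduce to $k$ cumulative sums. So $U$, $E_j$ and $\beta$ are computed in $\cO(|\bar I|)$ time, and Lemma \ref{lem:bridge} gives a trial for $G_j$ of the same expected cost.

For $j<m$ the form $E_{j-1}(0,u)+E_j(u,0)$ is positive definite. Choose coordinates in which it equals $\epsilon^2|u|^2$, for a small constant $\epsilon$. Then (R1) and (R3) hold, and \eqref{eq:core2} gives (R2) for $\alpha_rK_j$. Each $\nu_j$ is sampled in $\cO(1)$ expected time by rejection from a product of Laplace densities. Theorem \ref{thm:dc} completes the proof. \qed

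\section{Conclusions}\label{sec:concl}

We have shown that the posterior attached to the GNIO model can be sampled exactly in $\cO(n)$ expected time per draw, after nearly linear preprocessing. The bound is optimal, and it is uniform over all convex losses and all weights. The same holds for least squares with differences of any fixed order. In both cases long correlations are absorbed into links of a chain whose mixing does not depend on the data.

The constants in our proofs are large, and we have not implemented the algorithm. We have not treated trees, or higher orders with general losses or unequally spaced design points. These extensions, and a version with practical constants, remain open.

\section{Appendix}

\subsection{Proof of Proposition \ref{prop:center}}

We write $\Lambda$ for bounds of the form $(n\kappa)^{\cO(1)}$. Let $p_i^0=1/(4\kappa)$ if $\mu_i>0$, and $p_i^0=-1/(4\kappa)$ otherwise.

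\smallskip
\noindent{\it General losses, $k=1$.} Normalize $f_i(0)=0$. Let $F_e$, $1\le e\le N=2n-1$, list the losses $f_i$ and the conjugates $\psi_i^*$, which have closed forms. Let $t_e$ list their arguments $x_i$ and $(\Delta x)_i$, and let $s_e$ list the slopes $s_i$ and $p_i$. Then $\sum s_et_e=0$ for all $x$ and $p$. The {\it gap} of $(x,p)$ is the sum of the nonnegative terms
\[
F_e(t_e)-s_et_e-\inf_t\,[F_e(t)-s_et].
\]
By \eqref{eq:mgf}, the term of $\psi_i^*$ is at least $\beta m_i-\beta^2\sigma_i^2$ for all $|\beta|\sigma_i\le1/2$. It is thus at least $\frac14\min(1,m_i^2/\sigma_i^2)$. So a gap of at most $\gamma^2/4$ implies \eqref{eq:center}.

{\it Discretization.} Put $\rho=1/(2n\kappa)$ and $x_1^0=0$. Let $(\Delta x^0)_i=-\rho$ if $\mu_i=\infty$, and $(\Delta x^0)_i=\rho$ otherwise. Then $|F_e|\le\Lambda$ within $\rho/2$ of $t_e^0$, so the subgradients at $t_e^0$ are at most $\Lambda$ in absolute value. Take a grid on $[-R,R]$ containing $0$ and $\pm R$, with $R\ge5\kappa$ and a mesh $\eta$ dividing $\rho/2$. Let $\tilde F_e$ interpolate $F_e$ linearly between the grid points where it is finite. Continue it linearly beyond $\pm R$, except that it is $+\infty$ on a side forbidden by a hard constraint.

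The following bounds do not depend on $R$ or $\eta$. The slopes $s_i^0$ of $p^0$ are at most $1/(2\kappa)$ in absolute value, and $|\psi_i'(p_i^0)|\le4\kappa$. Hence $\tilde F_e(t)-s_e^0t\ge-\Lambda$ for all $e$, with an extra term $|t|/(2\kappa)$ for the losses. It follows that $(x^0,p^0)$ has gap at most $\Lambda$ for $\tilde F$, and that
\[
\sum_e\tilde F_e(t_e)\ge\sum_i|x_i|/(2\kappa)-\Lambda .
\]
Suppose $(\bar x,p)$ has gap at most $\gamma^2/8$ for $\tilde F$. Finiteness of the gap gives $p_i\in(-\lambda_i,\mu_i)$. Comparing objective values with $x^0$ gives $|\bar x_i|\le\Lambda$. Next bound each infimum in the gap by its value at $t_e^0$, using $t_e^0\pm\rho/2$ for one index $e$. This gives $|s_e|\le\Lambda$.

Choose $R>2\Lambda$, so that $F_e(\bar t_e)\le\tilde F_e(\bar t_e)$. Outside $[-R,R]$ we have $F_e\ge\tilde F_e$. Inside, rounding $t$ to the grid toward $t_e^0$ raises $F_e(t)-s_et$ by at most $2\eta\Lambda$, by convexity. The gap for $F$ is thus at most $\gamma^2/8+2N\eta\Lambda$. This is at most $\gamma^2/4$ for some $\eta=(n\kappa)^{-\cO(1)}$. The bounds on $\sigma_i$ follow from \eqref{eq:sigma} and $|m_i|\le\sigma_i/2$.

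{\it Halving the gap.} We use iterative refinement, in the spirit of \cite{AKPS}. Let $(x,p)$ have gap $G>0$ for $\tilde F$. Let $g_e\ge0$ be $\tilde F_e(t)-s_et$ minus its minimum. Consider the levels $(5/4)^lG/(4N)$, $l\ge0$, up to the first that exceeds $G$. On each side of a minimizer, find by bisection the linear piece on which $g_e$ reaches each level, if there is one. On the domain of $g_e$, let $\hat g_e$ be the maximum of $0$ and these $\cO(\log n)$ affine functions. Then $\hat g_e\le g_e$, and $\hat g_e$ reaches a level wherever $g_e$ does. So
\[
g_e\le\tfrac54\hat g_e+G/(4N)\quad\mbox{wherever}\quad\hat g_e\le G .
\]
Let $(x',p')$ be an optimal primal-dual pair for minimizing $\sum\hat g_e(t_e)$, and let $v\le G$ be the optimal value. The pair $(x',p+p')$ has gap at most $\frac54v+G/4-v\le G/2$.

The piecewise linear problem is solved by the chain recursion, which alternates sums and infimal convolutions; see \cite{TL}. The graph of the subdifferential of each value function is a staircase. A sum translates it and inserts vertical segments. An infimal convolution translates it and inserts horizontal segments. An infinite segment cuts off one end. Keep the segments in a balanced tree with subtree sums of their lengths, so that each of the $\cO(n\log n)$ insertions costs $\cO(\log n)$. Start from a point $(x_n',0)$ on the last staircase and undo the operations. The corresponding points on the earlier staircases are the $(x_i',p_i')$.

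A round thus costs $\cO(n\log n\log(n\kappa))$, and $\cO(\log(n\kappa))$ rounds suffice.

\smallskip
\noindent{\it Least squares, any $k$.} With $\bar x=y+s$, the first sum in \eqref{eq:center} vanishes. The vector $(m_i)$ is the gradient of
\[
\Psi(p)=\tfrac12|y-(\Delta^k)^Tp|^2+\sum_i\psi_i(p_i).
\]
Since $|p|\le n^k|(\Delta^k)^Tp|$, this function is $n^{-2k}$-strongly convex. From $\Psi(p^0)\le\Lambda$ and $\psi_i(p)\ge-2\log(\kappa+|p|)$, its minimizer satisfies $|p^*|\le\Lambda$. Then $|\psi_i'(p_i^*)|\le\Lambda$, and \eqref{eq:sigma} gives $1/\Lambda\le\sigma_i\le\Lambda$ at $p^*$. Bounds of this form persist within distance $1/\Lambda$ of $p^*$. It therefore suffices to minimize $\Psi$ to additive accuracy $(n\kappa)^{-C}$.

We use the convex-set version of the theorem of Dong, Lee and Ye \cite{DLY}. It concerns minimizing $c^Tx$ subject to $Ax=b$ over a product of $\cO(n)$ convex sets of bounded dimension with constant-time membership tests. The matrix $A$ has full row rank, and the graph joining rows that meet a common block has a given tree decomposition of bounded width. The product has diameter at most $R$ and contains a ball of radius $r$ about a known feasible point. Then a feasible point with error $\epsilon|c|R$ is found in expected time $n\log^{\cO(1)}(nR/(r\epsilon))$.

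Take the equations $s+(\Delta^k)^Tp=0$, the planar sets
\[
\{(p_i,a_i):\psi_i(p_i)\le a_i\le\Lambda,\ |p_i|\le\Lambda\},\qquad\{(s_i,a_i'):\tfrac12(y_i+s_i)^2\le a_i'\le\Lambda\},
\]
and the objective $\sum a_i+\sum a_i'$. The graph has bandwidth $k$, and $p^0$ provides the interior point. The condition \eqref{eq:center} is checked in linear time, so the randomness of the solver does not affect the exactness of the samples. \qed

\subsection{Proof of Proposition \ref{prop:lower}}

We use Bakhvalov's method of random bumps \cite{Bakhvalov}. Fix a smooth nonzero $B\ge0$ supported in $(0,1)$ with $|B''|\le1$. Let $M=\lfloor\theta n^{1/5}\rfloor$ and $\lambda_i=\mu_i=n^{-3}$. For independent uniform signs $\epsilon_{il}$, put
\[
f_i(x)=x^2+M^{-2}\sum_{l=0}^{M-1}\epsilon_{il}B(Mx-l).
\]
These losses are convex and satisfy Assumption \ref{ass}. We have $Z=(1-o(1))Z_0$, where $Z_0=\prod_i\int e^{-f_i}$. Raising one sign lowers $\log Z_0$ by at least $cM^{-3}$. So the sign vectors that place $\log Z_0$ in a given interval of length $2$ form a union of $CM^3$ antichains.

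Each function value reveals at most one sign. After $nM/2$ evaluations, at least $nM/2$ signs are still uniform. By Sperner's theorem, the algorithm then succeeds with probability at most $CM^3/\sqrt{nM}\le C\theta^{5/2}$. This is below $2/3$ for a small constant $\theta$. \qed

\end{document}
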